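# Drift-Adaptive Training: Optimal Tuning-Free Asynchronous Federated Learning on Changing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Zhong, Wang and Zhang (2025) proved that asynchronous federated learning (AFL) reaches an average gradient norm of order $(SKT)^{-1/4}$ without tuning and without a heterogeneity bound. Their theorem requires every client to sample from one fixed distribution. We remove this requirement. Let $\omega(w)$ be the average amount by which the local objectives change within $w$ rounds. We first give a tuned method, **TrackFL**, and then a tuning-free method, **AdaTrackFL**, whose average gradient norm is at most a universal constant times

$$
\min_{\lambda\le w\le\sqrt T}\Big(\frac{\sigma^2}{SKw}+L\,\omega(w)+\frac{L\Delta w}{T}\Big)^{1/2}+\frac1T,
\qquad \lambda\asymp\tau_{\max}+\frac NS .
$$

AdaTrackFL knows none of $L,\sigma,\Delta,\tau_{\max},\omega$, and the bound has no logarithmic factor. For every concave drift modulus that dominates the static terms, we prove a matching lower bound against all algorithms. On fixed data our result sharpens the earlier theorem. Under drift of total variation $V$, our error vanishes whenever $V=o(T)$, while the earlier algorithm can have constant error at $V=O((SKT)^{1/4})$.

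## 1. Introduction

In AFL, a server trains a model with $N$ clients and does not wait for them to finish together. Each of $T$ rounds uses $S$ possibly outdated reports, and each report is built from $K$ stochastic gradients. Early analyses needed similar client data and stepsizes that depend on unknown constants. Yan et al. (2025, Theorem 4.1) removed both conditions. For large $T$, their method AdaMasFL satisfies

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|
=O\Big(\frac{\Delta+L+\sigma+\sqrt{L\sigma}}{(SKT)^{1/4}}+\sigma\sqrt{\frac{SK}T}+\frac{\sqrt{L\sigma\tau_{\max}}}{T^{3/8}(SK)^{1/8}}+\cdots\Big). \tag{1}
$$

Here $L$ is the smoothness, $\sigma^2$ the gradient variance, $\Delta$ the initial gap, and $\tau_{\max}$ the largest delay.

This guarantee lets data differ across clients, but not across time. Allowing change over time raises two difficulties. 1) **Outdated information:** a late report concerns an old objective as well as an old model, so averaging over more rounds trades noise for bias. 2) **Unknown drift:** a large gradient may mean that the steps are too long, that the noise is too strong, or that the data have moved. The first two call for slowing down and the third for speeding up.

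We therefore ask:

*(i) What is the best stationarity rate of AFL when the client distributions change?*

*(ii) Can it be attained with no knowledge of the drift or of the other problem constants?*

### 1.1. Main Contributions

- We extend (1), with the same error measure, to data that may change gradually, abruptly, or in response to the deployed models. We also replace the largest client smoothness constant by the mean.
- We determine the minimax rate, up to a universal constant, for every concave drift modulus that dominates the static terms (Theorems 3.1 and 3.2).
- We attain this rate without tuning (Theorem 4.1). The guarantee counts every global model, including those used while the method is finding its parameters.

### 1.2. Related Work

The closest result is (1). NBCLT (Pan et al., 2026) improves its communication complexity in the synchronous setting. With known constants, SCAFFOLD-M (Cheng et al., 2024), Malenia SGD (Tyurin & Richtárik, 2023) and Ringleader ASGD (Maranjyan & Richtárik, 2025) handle arbitrary heterogeneity. All of these assume fixed distributions.

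On a single machine, Guan et al. (2024) study nonconvex local regret in terms of the total variation of the objective. This corresponds to a linear $\omega$, for which tuned online SGD has the optimal order. We know of no earlier nonconvex guarantee that adapts to an unknown drift modulus at constant cost. Appendix A gives further background and the origins of our techniques.

## 2. Problem Setup

In round $t\in\{0,\dots,T-1\}$, client $i$ has a distribution $\mathcal D_i^t$. Define

$$
f_i^t(\theta)=\mathbb E_{\xi\sim\mathcal D_i^t}F(\theta;\xi),\qquad f^t=\frac1N\sum_i f_i^t,\qquad \Delta=f^0(\theta^0)-\inf f^0<\infty .
$$

The distribution $\mathcal D_i^t$ may be any function of the global models $\theta^0,\dots,\theta^t\in\mathbb R^d$. We measure

$$
\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^t(\theta^t)\| .
$$

In round $t$, the server broadcasts a message containing $\theta^t$ and then reads reports from a set $\mathcal S_t$ of $S$ clients. Client $i$'s report answers the message of round $t-\tau_i^t\ge0$ and uses $K$ new independent samples from $\mathcal D_i^{t-\tau_i^t}$. Our methods read the clients in cyclic order from a uniformly random starting position. Remark 4.3 covers independent sampling. We assume $K\ge5$, which costs at most a constant factor in local work.

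**Assumption 2.1** (Smoothness). Each $f_i^t$ is $L_i$-smooth, and $\frac1N\sum_iL_i\le L$.

**Assumption 2.2** (Stochastic Gradient). For $\xi\sim\mathcal D_i^t$, the vector $\nabla F(\theta;\xi)$ has mean $\nabla f_i^t(\theta)$ and variance at most $\sigma^2$.

**Assumption 2.3** (Delay). The delays are fixed in advance and satisfy $0\le\tau_i^t\le\tau_{\max}$.

We call the selections and delays the *schedule*, and set $\lambda=2\max\{\tau_{\max},\lceil N/S\rceil\}$.

**Definition 2.4** (Drift Modulus). Put $f_i^t=f_i^0$ for $t<0$ and $f_i^t=f_i^{T-1}$ for $t\ge T$. With $\operatorname{osc}\phi=\sup\phi-\inf\phi$, let

$$
D[a,b]=\frac1N\sum_i\max_{a\le s,s'\le b}\operatorname{osc}(f_i^s-f_i^{s'}),
\qquad
\omega(w)=\frac1T\sum_{t\in\mathbb Z}D[t,t+w].
$$

If the data react to the models, $\omega(w)$ denotes the essential supremum of this quantity. We assume it is finite.

Since $D[a,c]\le D[a,b]+D[b,c]$, the modulus is nondecreasing and subadditive. Fixed data give $\omega\equiv0$. The *total variation* $V=T\omega(1)$ gives $\omega(w)\le Vw/T$. This can be very loose for fluctuating data, where $\omega$ grows sublinearly. Our rates involve

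$$
\mathcal R(w)=\Big(\frac{\sigma^2}{SKw}+L\,\omega(w)+\frac{L\Delta w}T\Big)^{1/2}.
$$

Throughout, $w$ is an integer and $C$ denotes universal constants. Rounding $w$ up to a power of two increases $\mathcal R(w)$ by a factor of at most $\sqrt2$.

## 3. Drift-Tracking AFL

### 3.1. Algorithm Design

Both methods use the following routine, in which $w$ is a power of two.

**Algorithm 1** $\mathrm{Probe}(x,y,w)$

1. For $w$ rounds, use $x$ as the global model and broadcast $(x,y)$.
2. Each report contains five independent averages of $\lfloor K/5\rfloor$ stochastic gradients, four at $x$ and the fifth at $y$. Discard reports that answer an earlier probe.
3. Find the least power of two $h\le w$ such that, in each of the $w/h$ consecutive blocks of $h$ rounds, every client has at least $Sh/(4N)$ retained reports. If there is none, the probe **fails**.
4. In block $k$, average the reports within each client and then across clients, obtaining $g_k^1,\dots,g_k^5$. Let $g^a$ be the mean of $g_k^a$ over $k$.
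5. Return $g^1,\dots,g^5$ and
$$Q=h\sum_k\langle g_k^1-g^1,\,g_k^2-g^2\rangle,\qquad Q'=h\sum_k\langle g_k^3-g^3,\,g_k^4-g^4\rangle .$$

**Equal Client Weights.** Step 4 gives each client weight $1/N$, so heterogeneity adds no variance.

**Normalized Tracking.** TrackFL starts at $x=\theta^0$. It repeatedly calls $\mathrm{Probe}(x,x,w)$ and sets $x\leftarrow x-r\,g^1/\|g^1\|$, with $0/0=0$. The other outputs are needed only in Section 4.

### 3.2. Theoretical Analysis of TrackFL

Both results below are proved in Appendix C.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, let $w\in[\lambda,T]$ be a power of two and let $r=\mathcal R(w)/L$. Then TrackFL satisfies $\mathrm{Err}\le C\,\mathcal R(w)$.*

The converse holds for all randomized methods whose information consists of the stochastic gradients behind the reports they read. Clients may choose their query points adaptively. We require only that the selections are independent of the data and that $\mathbb P(i\in\mathcal S_t)=S/N$.

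**Theorem 3.2.** *Let $\bar\omega>0$ be nondecreasing, with $\bar\omega(w)/w$ nonincreasing. Let the integer $M\in[\lambda,T]$ satisfy $\sigma^2\le SKML\bar\omega(M)$. For every method there is a one-dimensional instance satisfying Assumptions 2.1–2.3, with $\Delta=0$ and $\omega(w)\le\bar\omega(w)$ for $1\le w\le T$, on which*

$$
\mathrm{Err}\ge\frac1{128}\min_{\lambda\le w\le M}\Big(\frac{\sigma^2}{SKw}+L\bar\omega(w)\Big)^{1/2}.
$$

## 4. Adaptive Drift-Tracking AFL

TrackFL needs the right window $w$ and step length $r$. AdaTrackFL finds them during training.

### 4.1. Algorithm Design

The run is divided into *levels*, each with a target error $\epsilon$. A level is divided into *stages*, each with fixed $(w,r)$. Let $m=\log_2T$, and let $W$ be the least power of two that is at least $\sqrt T$.

**Algorithm 2** AdaTrackFL (stopped after $T$ rounds)

1. Set $\epsilon=1/T$, $A=B=0$ and $w_{\min}=1$.
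2. **New level:** set $w=w_{\min}$ and $r=T^{1/8}\epsilon$.
3. **New stage:** set $x=\theta^0$ and $Z_1=Z_2=0$.
4. **Step:** call $\mathrm{Probe}(x,x,w)$, run *Check*, and set $v=g^1/\|g^1\|$.
5. Draw $s\sim\mathrm{Unif}[0,1]$, call $\mathrm{Probe}(x,x-srv,w)$, and run *Check*.
6. Using the second probe, add $w(\langle g^1-g^5,v\rangle-\epsilon)$ to $Z_2$. Set $x\leftarrow x-rv$.
7. If $Z_1>\epsilon T/m$, set $w\leftarrow\min\{2w,W\}$ and go to 3.
8. If $Z_2>\epsilon T/m$, set $r\leftarrow r/2$ and go to 3. Otherwise go to 4.

*Check:*

- If the probe failed, set $w\leftarrow2w$, then $w_{\min}\leftarrow w$, and go to 3.
- Add $w(\|g^1-g^2\|-\epsilon)$ to $Z_1$, and add $w\|g^1\|$ to $A$.
- If $Q'\le\epsilon^2T$, add $Q$ to $B$. Otherwise call the probe a *burst* and add $\sqrt{wQ'}$ to $A$.
- After a burst, or if $A>32\epsilon T$ or $B>2\epsilon^2T$, set $\epsilon\leftarrow2\epsilon+A/T+\sqrt{B_+/T}$ and go to 2.

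**Tests That Drift Cannot Bias.** The counter $Z_1$ detects excess noise, and $Z_2$ detects excess curvature. Each compares vectors from the same reports, and therefore from the same distributions. A change in the data is thus not mistaken for a bad parameter.

**Measuring the Error.** The meter $A$ records the time-averaged gradient of each probe. It misses drift that cancels within a probe, which $B$ records. When either meter exceeds its budget, the target is relaxed and the method speeds up.

**Bursts.** A single large jump would be overcharged by the quadratic meter $B$, so it is charged to $A$. This decision uses $Q'$, which is independent of $Q$, so that $B$ remains unbiased.

### 4.2. Theoretical Analysis of AdaTrackFL

Our main theorem is proved in Appendix D.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold, that $T\ge\lambda^2$ and $T\ge C\max\{L,1/L\}^{10}$, and that the minimum below is at most $T$. Then AdaTrackFL, whose only inputs are $\theta^0,N,S,K,T$, satisfies*

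$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^t(\theta^t)\|
\le C\min_{\lambda\le w\le\sqrt T}\Big(\frac{\sigma^2}{SKw}+L\,\omega(w)+\frac{L\Delta w}T\Big)^{1/2}+\frac CT .
$$

Take $M=\lfloor\sqrt T\rfloor$ in Theorem 3.2. Apart from the term $C/T$, the bound is then minimax optimal on the class $\{\omega\le\bar\omega\}$ whenever

$$\bar\omega(M)\ge\frac{\Delta M}T+\frac{\sigma^2}{SKLM}.$$

For $\bar\omega(w)=Vw/T$, it suffices that $V\ge\Delta+4\sigma^2/(SKL)$.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, define*

$$
E_0=\Big(\frac{L\Delta\sigma^2}{SKT}\Big)^{1/4}+\sqrt{\frac{L\Delta\lambda}T}+\frac{\sigma}{\sqrt{SK}\,T^{1/4}}+\frac1T .
$$

1. *For fixed data, $\mathrm{Err}\le CE_0$.*
2. *For total variation $V$,*
$$\mathrm{Err}\le C\Big[E_0+\Big(\frac{LV\sigma^2}{SKT}\Big)^{1/4}+\sqrt{\frac{LV\lambda}T}\Big].$$
3. *If $\omega(w)\le aw^p$ with $0<p\le1$,*
$$\mathrm{Err}\le C\Big[E_0+(La)^{\frac1{2+2p}}\Big(\frac{\sigma^2}{SK}\Big)^{\frac p{2+2p}}+\sqrt{La\lambda^p}\Big].$$

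*Proof.* For part 3, balance $\sigma^2/(SKw)$ against $Law^p$ and against $L\Delta w/T$. Take the smaller of the two solutions, project it onto $[\lambda,\sqrt T]$, and round down. Part 1 is the case $a=0$, and part 2 is the case $(a,p)=(V/T,1)$. ∎

Part 1 sharpens the leading term of (1), since $(L\Delta\sigma^2)^{1/4}\le(L+\Delta+2\sigma)/4$. It also has no term that grows with $SK$, and its delay term decays as $T^{-1/2}$ in place of $T^{-3/8}$.

**Remark 4.3** (Independent Sampling). Suppose the sets $\mathcal S_t$ are independent and uniform. In a block of $h\ge2\tau_{\max}$ rounds, the Chernoff bound shows that a given client violates Step 3 of Algorithm 1 with probability at most $e^{-Sh/(16N)}$. Put $\lambda'=2\tau_{\max}+\lceil16(N/S)\ln(NT^2/\beta)\rceil$. With probability at least $1-\beta$, no block of length $h\ge\lambda'$ has a violation. The proofs use cyclic selection only for this property. Conditionally on such a schedule, Theorems 3.1 and 4.1 therefore hold with $\lambda'$ in place of $\lambda$.

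## 5. Comparisons with Existing Methods

Table 1 lists the principal terms of each bound on the average gradient norm.

**Table 1.** Guarantees without a heterogeneity bound.

| Method | Rate | Delays | Drift | Must know |
|---|---|---|---|---|
| SCAFFOLD-M | $\big(\frac{L\Delta\sigma^2}{SKT}\big)^{1/4}+\sqrt{\frac{L\Delta(1+N^{2/3}/S)}T}$ | no | no | $L,\sigma,\Delta$ |
| NBCLT | $\frac{\Delta+LN/S+\sigma}{(SKT)^{1/4}}+\frac L{\sqrt T}$ | no | no | – |
| AdaMasFL | (1) | yes | no | – |
| Online SGD, one machine | $\big(\frac{L(\Delta+V)\sigma^2}T\big)^{1/4}+\sqrt{\frac{L(\Delta+V)}T}$ | no | linear $\omega$ | $L,\sigma,\Delta+V$ |
| **AdaTrackFL** | $\min_{\lambda\le w\le\sqrt T}\mathcal R(w)$ | yes | any $\omega$ | – |

The restriction of (1) to fixed data is a property of the algorithm.

**Proposition 5.1.** *Suppose a method satisfies $\|\theta^{t+1}-\theta^t\|\le\gamma$, where $2/T\le\gamma\le1/2$. Then there is an instance with $L=1$, $\Delta\le2$, $\sigma=0$ and $V\le32\gamma T$ on which $\mathrm{Err}\ge3/16$.*

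The proof is in Appendix C. AdaMasFL satisfies the hypothesis with $\gamma T=(SKT)^{1/4}$. With the other parameters fixed, Corollary 4.2 gives vanishing error for every $V=o(T)$.

One qualification concerns participation. The $N/S$ part of our lower bound uses unequal $L_i$. If all $L_i$ are equal, the data are fixed and there is no delay, then tuned SCAFFOLD-M has a smaller participation term than ours. The noise and delay parts of the lower bound hold with identical clients.

## 6. Conclusions

Tuning-free AFL does not require fixed client distributions. One method attains the minimax rate across drift moduli, and on fixed data it sharpens the guarantee of AdaMasFL.

The results are theoretical. We have run no experiments, and neither the constants nor the threshold on $T$ are optimized. Our methods use local samples as minibatches, send five vectors per report, and discard outdated reports. Drift with unbounded oscillation remains open, as does the optimal participation term when all $L_i$ are equal.

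## A. Related Works

**Learning Under Drift.** Variation budgets, and lower bounds that redraw the objective in blocks, are due to Besbes et al. (2015). Hazan et al. (2017) introduced local regret. Wei & Luo (2021) adapt to unknown drift through tests and restarts, and Huang & Wang (2023) select look-back windows adaptively.

**Tuning-Free Optimization.** Attia & Koren (2024), Khaled & Jin (2024) and Zhao et al. (2026) match tuned nonconvex SGD up to logarithms by running several candidates and validating their outputs. Under drift, a validated point need not remain good.

**Borrowed Techniques.** Averaging within clients before averaging across them follows Malenia SGD. Increasing the batch after a variance test follows Byrd et al. (2012). Evaluating a gradient at a random point of a step comes from Zhang et al. (2020) and Cutkosky et al. (2023). Inner products of independent estimates are a standard way to estimate squared norms (e.g., Chen & Qin, 2010). Our levels are a form of the doubling trick.

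## B. Technical Lemmas

For the upper bounds we condition on the schedule. Let $\nu=36\sigma^2/(SK)$. Fix a power of two $w_*\in[\lambda,T]$ and a number $R>0$ with

$$R^2\ge\nu/w_*+L\omega(w_*)+L\Delta w_*/T .$$

Define

$$
\delta_t=2\sqrt{L\,D[t-2w_*,t+2w_*]},\qquad \Lambda=\frac{2TR^2}{Lw_*},\qquad G=6R\sqrt{T/w_*},\qquad H^t=f^{w_*\lfloor t/w_*\rfloor}.
$$

Subadditivity gives $\sum_t\delta_t^2\le4LT\omega(4w_*)\le16LT\omega(w_*)$. With the Cauchy–Schwarz inequality, this yields

$$
\sum_{t=0}^{T-1}\delta_t^2\le16TR^2,\qquad\sum_{t=0}^{T-1}\delta_t\le4TR. \tag{2}
$$

A *blend on $[a,b]$* is a function $\frac1N\sum_i\phi_i$, where $\phi_i$ is a convex combination of $f_i^a,\dots,f_i^b$. Every blend is $L$-smooth.

**Lemma B.1.**

*(a) Two blends $\Phi,\Phi'$ on $[a,b]$ satisfy $\|\nabla\Phi-\nabla\Phi'\|^2\le4LD[a,b]$ everywhere.*

*(b) Any blends satisfy $\|\nabla\Phi(\theta^0)\|\le G$ and $\|\nabla\Phi(x)-\nabla\Phi'(x')\|\le G+L\|x-x'\|$.*

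*(c) For times $0\le t_1\le\dots\le t_J$ and points $x_1=\theta^0,x_2,\dots,x_{J+1}$,*

$$\sum_{j\le J}\big[H^{t_j}(x_j)-H^{t_j}(x_{j+1})\big]\le2\Lambda .$$

*Proof.* (a) The function $\psi=\Phi-\Phi'$ is $2L$-smooth, and $\operatorname{osc}\psi\le D[a,b]$. A gradient step of size $1/(2L)$ decreases $\psi$ by at least $\|\nabla\psi\|^2/(4L)$.

(b) Let $Y=\sum_{k\in\mathbb Z}D[kw_*,(k+1)w_*]$. The $k$th interval lies in $[t,t+2w_*]$ for each of the $w_*$ integers $t\in((k-1)w_*,kw_*]$. Hence $Y\le T\omega(2w_*)/w_*$, and so $\Delta+Y\le\Lambda$. Also $D[0,T]\le Y$. By (a), the gradients of any two blends differ by at most $2\sqrt{L\Lambda}$. Both claims follow from $\|\nabla f^0(\theta^0)\|\le\sqrt{2L\Delta}$ and $4\sqrt{L\Lambda}\le G$.

(c) Subtract constants so that all functions vanish at $\theta^0$. Their differences are then bounded in absolute value by their oscillations. The sum equals

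$$\sum_{j<J}(H^{t_{j+1}}-H^{t_j})(x_{j+1})-H^{t_J}(x_{J+1})\le Y+(\Delta+Y). \qquad ∎$$

The global model is constant during a probe. The distributions within it, its success and its block length $h$ are therefore determined at its start. For a successful probe, let $\mu_k$ be the conditional mean of $g_k^1$. It is the gradient at $x$ of a blend on the rounds of the probe. Let $\Phi$ be the average of these blends over $k$, and put

$$
e=g^1-\nabla\Phi(x),\qquad\Omega=h\sum_k\|\mu_k-\nabla\Phi(x)\|^2 .
$$

**Lemma B.2.** *A probe with $w\ge\lambda$ succeeds. A successful probe on a set of rounds $I$ has the following properties, conditionally on its start.*

*(a) The vectors $g^1,\dots,g^4$ have mean $\nabla\Phi(x)$, and $g^5$ has mean $\nabla\Phi(y)$. They are independent, and each has variance at most $\nu/w$.*

*(b) $Q$ and $Q'$ are independent. Each has mean $\Omega$ and variance at most $2\nu\Omega+\nu^2w$.*

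*(c) $\sum_{t\in I}\|\nabla f^t(x)\|\le w\|\nabla\Phi(x)\|+\sqrt{w\Omega}+\sum_{t\in I}\delta_t$.*

*(d) $\Omega\le wG^2$ and $\Omega\le4L\sum_{t\in I}D[t-w,t+w]$. In particular, $\Omega\le\sum_{t\in I}\delta_t^2$ if $w\le w_*$.*

*Proof.* If $h\ge\lambda$, every report read in the second half of a block answers the current probe. Each client is read there at least $\lfloor Sh/(2N)\rfloor\ge Sh/(4N)$ times. This proves success, and also shows that the selected $h$ is at most $w_*$.

(a) The vectors $g_k^a$ use disjoint samples, and their weights do not depend on $a$. Since $\lfloor K/5\rfloor\ge K/9$, each has variance at most

$$\frac1N\cdot\frac{9\sigma^2}K\cdot\frac{4N}{Sh}=\frac\nu h .$$

(b) Write $Q=h\sum_{k,l}\Pi_{kl}\langle g_k^1,g_l^2\rangle$, where $\Pi$ is the centering projection on $\mathbb R^{w/h}$. Expansion around the means gives $\Omega$ and three uncorrelated centered terms. Each of the two linear terms has variance at most $\nu\Omega$. The bilinear term has variance at most $h^2(\nu/h)^2\sum_{k,l}\Pi_{kl}^2\le\nu^2w$. The same holds for $Q'$, which uses other samples.

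(c) If $t$ lies in block $k$, all reports of that block were started in $[t-2w_*,t+2w_*]$. Lemma B.1(a) gives $\|\nabla f^t(x)\|\le\|\mu_k\|+\delta_t$. By Cauchy–Schwarz, $h\sum_k\|\mu_k\|\le w\|\nabla\Phi(x)\|+\sqrt{w\Omega}$.

(d) Apply Lemma B.1(a,b), noting that $I\subset[t-w,t+w]$ for $t\in I$. ∎

**Lemma B.3.** *Consider a successful probe with $w\le w_*$ on rounds $I$ starting at $t_0$. Let $v=g^1/\|g^1\|$ and $\delta=\min_{t\in I}\delta_t$. For any blend $\Phi'$ on $[t_0,t_0+2w]$, put*

$$c=\int_0^1\langle\nabla\Phi'(x)-\nabla\Phi'(x-srv),v\rangle\,ds .$$

*Then $|c|\le Lr/2$, and*

$$\|g^1\|\le\|e\|+2\delta+c+\frac{H^{t_0}(x)-H^{t_0}(x-rv)}r .$$

*Proof.* Smoothness gives the bound on $c$. The functions $\Phi,\Phi',H^{t_0}$ are blends on $[t-2w_*,t+2w_*]$ for every $t\in I$, so their gradients differ by at most $\delta$. Therefore

$$
\|g^1\|=\langle g^1,v\rangle\le\|e\|+\delta+\langle\nabla\Phi'(x),v\rangle
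\le\|e\|+2\delta+c+\int_0^1\langle\nabla H^{t_0}(x-srv),v\rangle\,ds. \qquad ∎
$$

## C. Proofs of Theorems 3.1 and 3.2 and Proposition 5.1

### C.1. Proof of Theorem 3.1

The case $\mathcal R(w)=0$ is trivial. Otherwise take $w_*=w$ and $R=6\mathcal R(w)$. Sum Lemma B.3, with $\Phi'=\Phi$, over the completed probes. Jensen's inequality, (2) and Lemma B.1(c) give

$$
\mathbb E\sum w\|\nabla\Phi(x)\|\le\mathbb E\sum w\|g^1\|\le TR+8TR+\tfrac12TLr+\frac{2\Lambda w}r\le CTR .
$$

By Lemma B.2(c,d) and (2), these probes contribute at most $CTR$ to $T\cdot\mathrm{Err}$. By Lemma B.1(b), a final unfinished probe contributes at most the preceding probe's $w\|\nabla\Phi(x)\|$ plus $w(G+Lr)\le CTR$. ∎

### C.2. Proof of Theorem 3.2

Translate so that $\theta^0=0$. For $\eta>0$, let $b=2\eta/L$ and

$$\phi_a(\theta)=\frac L4\theta^2+a\,\eta b\sin(\theta/b),\qquad a\in\{-1,0,1\}.$$

These functions are $L$-smooth, and their differences have oscillation at most $8\eta^2/L$. With $z=\theta/b$ we have $\phi_{\pm1}'=\eta(z\pm\cos z)$, so

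$$
\tfrac12\big(|\phi_1'(\theta)|+|\phi_{-1}'(\theta)|\big)=\eta\max\{|z|,|\cos z|\}\ge\eta/2. \tag{3}
$$

Let $u_0=\max\{\tau_{\max}+1,\lfloor N/(2S)\rfloor\}$, so that $u_0\ge\lambda/8$. Let $u$ be the largest integer in $[1,M]$ such that $u\le u_0$ or $SKuL\bar\omega(u)\le\sigma^2$. Set $\eta^2=L\bar\omega(u)/16$.

Take $f^0=\phi_0$, so that $\Delta=0$. Split the remaining rounds into blocks of length $u$, and use $f^t=\phi_a$ with an independent uniform sign $a$ in each block. There are at most $2T/u$ changes, and each lies in $w$ intervals $[t,t+w]$. For $w\le T$, at most $2T$ of these intervals contain a change. In each construction below, it follows that

$$\omega(w)\le\frac{16\eta^2}L\min\{1,w/u\}\le\bar\omega(w).$$

Fix a round $t\ge1$ and the earlier signs. We claim that the laws of $\theta^t$ under the two current signs have total variation distance at most $1/2$. At least one of three cases applies.

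- **$u\le\tau_{\max}+1$.** Use identical clients, exact gradients and $\tau_i^t=\min\{t,\tau_{\max}\}$. No report started in the current block is read before $\theta^t$ is chosen.
- **$u\le N/(2S)$.** Use exact gradients, $f_1^t=Nf^t$, and $f_i^t=0$ for $i>1$. Client 1 is read during the block with probability at most $uS/N\le1/2$.
- **$SKuL\bar\omega(u)\le\sigma^2$.** Use identical clients and additive $\mathcal N(0,\sigma^2)$ gradient noise. At most $SKu$ observed gradients depend on the current sign. Each contributes at most $2\eta^2/\sigma^2$ to the Kullback–Leibler divergence. The total is at most $1/8$, and Pinsker's inequality applies.

Integrating (3) against the minimum of the two laws gives expected error at least $\eta/4$ in round $t$. Hence some fixed sign sequence has $\mathrm{Err}\ge\eta/8=\sqrt{L\bar\omega(u)}/32$.

Finally, let $w=\min\{M,8u\}$, which is at least $\lambda$. We have $\sigma^2/(SKw)\le L\bar\omega(w)$, by hypothesis if $w=M$ and by maximality of $u$ otherwise. The minimum in the theorem is therefore at most $\sqrt{2L\bar\omega(w)}\le4\sqrt{L\bar\omega(u)}$. ∎

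### C.3. Proof of Proposition 5.1

Take $L=\eta=1$ and identical clients. Alternate between $\phi_1$ and $\phi_{-1}$ every $u=\lfloor1/(2\gamma)\rfloor\le T/4$ rounds. Then $\Delta\le2$ and $V\le8T/u\le32\gamma T$. By (3) and smoothness,

$$|\nabla f^t(\theta^t)|+|\nabla f^{t+u}(\theta^{t+u})|\ge1-\gamma u\ge\tfrac12 .$$

Summing over $t<T-u$ gives $2T\cdot\mathrm{Err}\ge3T/8$. ∎

## D. Proof of Theorem 4.1

Round a minimizing window up to a power of two $w_*\in[\lambda,W]$. Set $R=\max\{6\mathcal R(w_*),1/T\}$, so that $R\le CT$. It suffices to show that $\mathrm{Err}\le CR$.

Let $\rho=LT^{1/8}$, so that $Lr\le\rho\epsilon$ at all times. The condition on $T$ gives $1\le\rho\le T^{9/40}$. With a large enough universal constant in that condition, and since $W\le2\sqrt T$, we have

$$
2W\rho\le\frac Tm,\qquad\frac{48m^2\rho^2}{\sqrt T}\le\frac1{800},\qquad\nu\le R^2W,\qquad WG\le12RT. \tag{4}
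$$

A probe can fail only if $w<\lambda$. Thus $w_{\min}\le w_*$ and $w\le W$ throughout.

Sums over probes below run over completed successful probes. Lemma B.2(d) gives $\sum\Omega\le4LT\omega(2W)\le8TR^2W/w_*$. Using $\nu\le R^2w_*$, the conditional variances satisfy, almost surely,

$$
\sum\mathbb E[\|we\|^2\mid\text{past}]\le\nu T,\qquad
\sum\operatorname{Var}(Q\mid\text{past})\le16R^4TW+R^4W^2T\le20R^4T^2. \tag{5}
$$

The second bound also holds for $Q'$.

### D.1. A Sufficiently High Level Is Rarely Left

**Lemma D.1.** *Conditionally on the start of a level with $\epsilon\ge40R$, the algorithm leaves that level with probability at most $1/400$.*

*Proof.* Put $\alpha=\epsilon T/m$. Write $\mathbb E_-$ for conditional expectation at the start of a probe. Define $c$ as in Lemma B.3, with $\Phi'$ the blend of the step's second probe. Within the level, consider the martingales

$$
\begin{aligned}
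M_1&=\sum w\big(\|g^1-g^2\|-\mathbb E_-\|g^1-g^2\|\big), &M_2&=\sum w\big(\|e\|-\mathbb E_-\|e\|\big),\\
M_3&=\sum_{\text{second probes}}w\big(\langle g^1-g^5,v\rangle-c\big), &M_4&=\sum_{\text{non-bursts}}(Q-\Omega),\qquad M_5=\sum(Q'-\Omega).
\end{aligned}
$$

The increments of $M_3$ are centered after averaging over $s$. Those of $M_4$ are centered because $Q$ is independent of $Q'$.

The total conditional variances of $M_1,M_2,M_3$ add up to at most $5\nu T+TW\rho^2\epsilon^2\le6TW\rho^2\epsilon^2$. Let $\mathcal E$ be the event that, at all times, $|M_1|,|M_2|,|M_3|\le\alpha/2$ and $|M_4|,|M_5|\le\epsilon^2T/4$. Doob's maximal inequality, (4) and (5) give

$$\mathbb P(\mathcal E^c)\le\frac{48m^2\rho^2}{\sqrt T}+640\Big(\frac R\epsilon\Big)^4\le\frac1{400}.$$

We show that on $\mathcal E$ no probe ends the level. Consider the level up to and including any one of its probes.

*Parameters.* If $w=w_*$, probes succeed and $\mathbb E_-\|g^1-g^2\|\le\sqrt2R\le\epsilon$. Then $Z_1\le\alpha$, so $w$ never exceeds $w_*$. If $Lr\le2\epsilon$, then $c\le\epsilon$ and $Z_2\le\alpha$. Since $\rho\ge1$, it follows that $r\ge\epsilon/L$ throughout.

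Each new stage doubles $w/r$. There are therefore at most $1+\log_2(W\rho)\le m$ stages, and

$$\sum_{\text{stages}}\frac wr\le\frac{2w_*L}\epsilon. \tag{6}$$

*Noise and curvature.* Consider a stage lasting $n$ rounds. When its last step begins, $Z_1,Z_2\le\alpha$. On $\mathcal E$, each of $\sum w\,\mathbb E_-\|g^1-g^2\|$ and $\sum wc$, taken over the earlier steps, is then at most $\epsilon n+2\alpha$. Jensen's inequality gives $\mathbb E_-\|e\|\le\mathbb E_-\|g^1-g^2\|$.

By (4), the last step adds at most $2\sqrt{W\nu}\le\alpha$ to $\sum w\,\mathbb E_-\|e\|$, and at most $W\rho\epsilon\le\alpha$ to $\sum wc$. If it has only one successful probe, we define its $c$ with $\Phi'=\Phi$. Summing over stages and using the bound on $M_2$,

$$\sum w\|e\|\le5\epsilon T,\qquad\sum wc\le4\epsilon T. \tag{7}$$

*The meter $B$.* Since $w\le w_*$, Lemma B.2(d) and (2) give $\sum\Omega\le16TR^2\le\epsilon^2T/2$. Every increment of $M_5$ is at most $\epsilon^2T/2$, so there is no burst. The level starts with $B\le\epsilon^2T$, and hence $B\le(1+\frac12+\frac14)\epsilon^2T$.

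*The meter $A$.* Apply Lemma B.3 to every first probe and Lemma B.1(c) to every stage. By (2), (6) and (7),

$$
\sum_{\text{first probes}}w\|g^1\|\le5\epsilon T+8TR+4\epsilon T+2\Lambda\cdot\frac{2w_*L}\epsilon\le12\epsilon T .
$$

A second probe's $\|g^1\|$ exceeds that of its first probe by at most $\delta$ plus the two noise norms. The second probes thus contribute at most $(12+1+5)\epsilon T$. The level starts with $A\le\epsilon T$, so $A\le31\epsilon T$.

None of the three conditions for leaving the level is met. ∎

### D.2. The Final Level

Let $\epsilon_{\rm f}$ be the value of $\epsilon$ when the run ends.

**Lemma D.2.** $\mathbb E\,\epsilon_{\rm f}\le CR$.

*Proof.* For a given level, let $\zeta_1=\max w\|e\|$ and $\zeta_2=\max\{|Q-\Omega|,|Q'-\Omega|\}$, with maxima over its probes. Put $\Xi=2\zeta_1/T+3\sqrt{\zeta_2/T}$. Bounding squared maxima by sums and using (5), we get $\mathbb E\,\Xi\le C_0R$ conditionally on the start of the level, for a universal $C_0$. The same bound holds when the maxima are taken over the whole run.

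Consider the probe that ends a level with target $\epsilon$. Just before it, $A\le32\epsilon T$ and $B\le2\epsilon^2T$. Either its point is $\theta^0$, or the preceding step of its stage made a successful probe of the same length within distance $r$. That earlier probe has been counted in $A$. In both cases, Lemma B.1(b) and (4) give

$$w\|g^1\|\le32\epsilon T+2\zeta_1+W(G+\rho\epsilon)\le33\epsilon T+12RT+2\zeta_1 .$$

A burst adds a further $\sqrt{wQ'}\le WG+\sqrt{W\zeta_2}$ to $A$. A non-burst adds $Q\le Q'+2\zeta_2\le\epsilon^2T+2\zeta_2$ to $B$. The next target therefore satisfies

$$\epsilon^+\le69\epsilon+24R+\Xi. \tag{8}$$

Put $\epsilon^+=0$ if the level is never left, and let $C_1=4(24+C_0)$. For $\epsilon\ge C_1R$, Lemma D.1 and (8) give

$$\mathbb E[\epsilon^+\mid\text{start of the level}]\le\frac{69}{400}\epsilon+(24+C_0)R\le\frac\epsilon2 .$$

The initial target is at most $R$. Let $\epsilon^\circ$ be the first target that is at least $C_1R$, or zero if there is none. Applying (8) with maxima over the whole run gives $\mathbb E\,\epsilon^\circ\le CR$. The expectations of the later targets decrease geometrically, so $\mathbb E\,\epsilon_{\rm f}\le C_1R+2\,\mathbb E\,\epsilon^\circ$. ∎

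### D.3. Combination

At the end of the run, $A\le32\epsilon_{\rm f}T$ and $B\le2\epsilon_{\rm f}^2T$. We bound the terms of Lemma B.2(c) in turn.

*Mean gradients.* By Jensen's inequality and Lemma D.2,

$$\mathbb E\sum w\|\nabla\Phi(x)\|\le\mathbb E\sum w\|g^1\|\le\mathbb EA\le CRT. \tag{9}$$

*Non-bursts.* Extend $M_4$ over the whole run. Then $\sum_{\text{non-bursts}}\Omega=B-M_4$. By Cauchy–Schwarz and (5),

$$\mathbb E\sum_{\text{non-bursts}}\sqrt{w\Omega}\le\mathbb E\sqrt{T\big(2\epsilon_{\rm f}^2T+|M_4|\big)}\le CRT .$$

*Bursts.* Each burst at least doubles $\epsilon$. Their number $n_b$ therefore satisfies $\mathbb En_b\le\log_2(T\,\mathbb E\epsilon_{\rm f})\le Cm$. For a burst, $\sqrt{w\Omega}\le\sqrt{wQ'}+\sqrt{W|Q'-\Omega|}$, and the first term has been counted in $A$. Hölder's inequality and (5) give

$$\mathbb E\sum_{\text{bursts}}\sqrt{w\Omega}\le\mathbb EA+\sqrt W\,(Cm)^{3/4}(20R^4T^2)^{1/4}\le CRT .$$

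Together with (2), these estimates bound the contribution of all successful probes by $CRT$.

*Remaining rounds.* These belong to failed probes or to a probe cut off at round $T$. The failed probes have distinct power-of-two lengths below $W$, so there are at most $2W$ remaining rounds in total.

Each such probe is the last of its stage. Either its point is $\theta^0$, or it lies within distance $r$ of a successful probe of the same stage and window. Different such probes are thereby charged to different successful ones. By Lemma B.1(b), (4), (9) and Lemma D.2, their expected contribution is at most

$$\mathbb E\sum w\|\nabla\Phi(x)\|+2W\big(G+\rho\,\mathbb E\epsilon_{\rm f}\big)\le CRT .$$

Adding the contributions and dividing by $T$ gives $\mathrm{Err}\le CR$. ∎
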